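# Contact Patterns and Contact Probabilities in Constrained Least-Squares Fitting of Nearly Perfect Circles, Cylinders, and Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained least-squares circle, cylinder, or sphere is known to touch at least two input points, and it may touch only two. This paper strengthens that result in three ways. First, every optimal fit, to a finite or continuous input, satisfies a balance condition. For inputs close to a nominal feature that they determine rigidly, balance and a small residual are necessary and sufficient for global optimality, and the optimum is unique. Second, the possible contact sets on a rigid finite sample are determined exactly: they are the sets that are interlaced with the remaining points. Third, for $n$ uniformly random points on a perfect feature, measured with Gaussian noise that is small relative to every power of $1/\log n$, the fit typically touches three points for circles, four for spheres, and five for cylinders. The probability of fewer contacts is of exact order $1/\log n$, and the leading constants are found for circles and spheres.

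## 1. Introduction

A datum on a manufactured part is often established by fitting an ideal feature to measured points. In constrained least-squares fitting, the feature minimizes the sum of squared distances while keeping all the points on one side. The points that it touches play the role of the places where a physical gauge would rest on the part.

Shakarji and Srinivasan [1] proved that an optimal circle, cylinder, or sphere touches at least two input points, and gave examples with only two. So the number two cannot be raised for all inputs. Their work leaves three questions. When is a candidate fit globally optimal? Which sets of points can be the contacts? How many contacts should be expected? On the last question, they observed in computations that the fit often equals the maximum inscribing or minimum circumscribing feature. They also posed the extension to continuous inputs as an open problem.

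This paper answers these questions for nearly perfect features. Section 2 reviews earlier work. Section 3 defines the problems and summarizes the results. Section 4 proves the optimality conditions and classifies the contact sets. Section 5 contains the main contribution, which is the asymptotic law of the number of contacts under Gaussian noise. Section 6 concludes with the limits of the results.

## 2. Earlier Work on Contact Conditions

The two-contact theorem [1] followed a computational study [2]. The same authors later gave algorithms and heuristics for circles and spheres [3], and studied convexity and optimality for planes [4]. The balance condition below is the multiplier rule of John [5], specialized to these problems, and its derivation is standard. Linearization about a nominal circle is also classical in metrology [6].

The linearized problem is the one-sided regression of Aigner and Chu [7]. Knight [8] obtained Poisson limits for such estimators when the errors have a finite endpoint. For the different problem of smallest enclosing balls, Henze and Klatt [9] showed that three support points prevail in the plane under assumptions on the radial distribution. Henze [10] obtained a Poisson description of the limiting center and radius. The scaling in Section 5 is the same extreme-value scaling.

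Section 5 also borrows the leave-one-out counting of active constraints [11], and the integration over $k$-tuples of points that is customary in stochastic geometry [12]. The classification of contact sets and the contact probabilities for constrained least-squares features appear to be new.

## 3. Fitting Circles, Cylinders, and Spheres

A *feature* $S$ is a circle in the plane, or a sphere or infinite circular cylinder in space, of radius $r>0$. It has $m=3$, $4$, or $5$ parameters, respectively. Let $e_S(p)$ be the distance from $p$ to the center or axis, minus $r$. This function is 1-Lipschitz. Put $\varepsilon=1$ for circumscribing fits and $\varepsilon=-1$ for inscribing fits, and define the *residual* $d_S=-\varepsilon e_S$.

The input is a compact set $P$ with a probability measure $\mu$ whose support is $P$. A finite set with equal weights gives the problem of [1]. The problem is

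$$\min_S F(S)=\int d_S^2\,d\mu\quad\text{subject to}\quad d_S\ge 0\text{ on }P. \tag{1}$$

A *contact* is a point of $P$ where $d_S=0$.

Let $u$ be the outward unit radial direction at $p$. At a point on the center or axis, use any fixed unit radial vector. For a cylinder, regard $u$ as a vector in $\mathbb R^2$ and let $z$ be the axial coordinate. Define

$$g_S(p)=(1,u)\ \text{ for circles and spheres},\qquad g_S(p)=(1,u,zu)\ \text{ for cylinders}.$$

Other features are described by coordinates $\theta=(\theta_0,\theta')\in\mathbb R^m$ about $S$. The radius is $r+\varepsilon\theta_0$, and the center is displaced by $\varepsilon\theta'$. For a cylinder, $\theta'=(a_1,a_2)$ and the axis is $\{(\varepsilon(a_1+za_2),z):z\in\mathbb R\}$. If the axis is perpendicular to that of $S$, put $|\theta|=\infty$. At $\theta=0$, off the center or axis, the gradient of the residual with respect to $\theta$ is $g_S(p)$.

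Table 1 summarizes the contact numbers. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend at most on the length of the cylindrical surface considered.

**Table 1.** Numbers of contacts, for both inscribing and circumscribing fits.

| Feature | Minimum [1] | Typical\* | Probability of fewer than typical\* |
|---|---|---|---|
| Circle | 2 | 3 | asymptotic to about $0.63/\log n$ |
| Sphere | 2 | 4 | asymptotic to $\Lambda/\log n$, with $\Lambda$ in Eq. (8) |
| Cylinder | 2 | 5 | between $c/\log n$ and $C/\log n$ |

\* Proved here, under the noise model of Section 5.

## 4. Optimality Conditions

### 4.1 A necessary condition

Call a feasible feature $S$ *balanced* if there are at most $m$ contacts $p_j$ and numbers $\lambda_j\ge0$ with

$$\int d_S\,g_S\,d\mu=\sum_j\lambda_j\,g_S(p_j). \tag{2}$$

For a circle or sphere with $F>0$, this says that the residual-weighted mean of the radial directions lies in the convex hull of the contact directions.

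For a finite input, write $g_i=g_S(p_i)$. Call an index set $K$ *interlaced* if every vector $a$ satisfying

$$a\cdot g_j\le0\quad(j\in K),\qquad a\cdot g_i\ge0\quad(i\notin K)$$

has $a\cdot g_i=0$ for all $i\notin K$.

**Lemma 1:** $K$ is interlaced if and only if $\sum_{i\notin K}d_ig_i=\sum_{j\in K}\lambda_jg_j$ for some $d_i>0$ and $\lambda_j\ge0$.

**Proof:** Given such a relation, take its inner product with $a$. Conversely, suppose $K$ is interlaced. For each $i\notin K$, Farkas' lemma writes $-g_i$ as a nonnegative combination of the vectors $g_l$ $(l\notin K)$ and $-g_j$ $(j\in K)$. Add these relations. ■

**Theorem 1:** Every local minimizer of (1) is balanced. For a finite input, its contact set is interlaced.

**Proof:** Let $G$ be the left side of (2). The contacts form a compact set on which $g_S$ is continuous and has first coordinate 1. Their vectors $g_S$ therefore generate a closed convex cone.

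Suppose $G$ is outside this cone. Then some $a$ has $a\cdot G<0$ and $a\cdot g_S\ge0$ at all contacts. Increasing the first coordinate of $a$ slightly makes the second inequality strict. Let $S_t$ have coordinates $ta$. For small $t>0$, the residual increases at points near the contact set, and it stays positive elsewhere. So $S_t$ is feasible.

For $p\in P$, let $q$ be its nearest point on $S$ in the direction $u$. Carry $q$ along smoothly with the feature to a point $q_t\in S_t$. Then, uniformly on $P$,

$$d_{S_t}(p)^2\le|p-q_t|^2=d_S(p)^2+2t\,d_S(p)\,a\cdot g_S(p)+O(t^2).$$

This holds on the center or axis too. Hence $F(S_t)<F(S)$ for small $t>0$, a contradiction. So $G$ lies in the cone, and Carathéodory's theorem gives (2). Lemma 1 gives the last assertion. ■

Theorem 1 contains the two-contact theorem. Suppose that all contacts have the same direction $u_0$, and choose $a$ with $a\cdot g_S=1-u\cdot u_0$. Then (2) forces the input to lie in a line, or in a plane for cylinders. For such a flat input the infimum of $F$ is zero, so a global optimum touches every point.

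For a circle and distinct directions, interlacing has a simple form. *A proper subset $K$ is interlaced exactly when the cyclic order contains a contact, a non-contact, a contact, and a non-contact in alternation.* Without such an alternation, a line strictly separates the two classes of directions. With one, the two corresponding chords cross. An affine function with the prescribed signs vanishes at the crossing, hence at all four points, hence identically.

### 4.2 A sufficient condition

Let $S_0$ be a nominal feature of radius 1, and take coordinates $\theta$ about it. Let $\nu$ be a probability measure with compact support $Q\subset S_0$. For a cylinder, assume $|z|\le L$ on $Q$. Write $g=g_{S_0}$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

Call $\nu$ *$\kappa$-rigid* if

$$\|e_S\|\ge\kappa\min(|\theta(S)|,1)\quad\text{for every feature }S\text{ of the same type.} \tag{3}$$

Changing only the radius shows that $\kappa\le1$. Call $\nu$ *rigid* if (3) holds for some $\kappa>0$.

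**Lemma 2:** Suppose $g(Q)$ spans $\mathbb R^m$, and $Q$ lies on no other feature of the same type and in no hyperplane. Then $\nu$ is rigid.

**Proof:** Otherwise there are features $S_l\ne S_0$ with $\|e_{S_l}\|/\min(|\theta(S_l)|,1)\to0$. A subsequence of the functions $e_{S_l}$ converges locally uniformly. The limit is the signed distance to a feature or hyperplane, or the distance to a point or line. It vanishes on $Q$, so it must be $e_{S_0}$. Thus $\theta(S_l)\to0$. But for small $\theta$, $\|e_S\|\ge\|g\cdot\theta\|-C|\theta|^2$, which is at least a fixed positive multiple of $|\theta|$. This is a contradiction. ■

In particular, three or more points on a circle are rigid. So are any non-coplanar set on a sphere and the uniform measure on a cylindrical surface.

Now let the input be the image of $(Q,\nu)$ under a continuous map $q\mapsto p(q)$ with $|p(q)-q|\le\delta$. Write $d_\theta(q)$ for the residual of $p(q)$. For small $|\theta|$ and $\delta$, Taylor's theorem gives

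$$d_\theta=-\varepsilon\,u\cdot(p-q)+g\cdot\theta+O(|\theta|^2+\delta^2),\qquad \nabla d_\theta=g+O(|\theta|+\delta),\qquad \nabla^2d_\theta=O(1), \tag{4}$$

where $u$ and $g$ are evaluated at $q$.

A change of coordinates multiplies all gradients by one invertible matrix. Also, $\partial d_\theta/\partial\theta_0=1$. So the balance condition at $\theta$ reads

$$\int d_\theta\nabla d_\theta\,d\nu=\sum_j\lambda_j\nabla d_\theta(q_j),\qquad\text{and then}\quad \sum_j\lambda_j=\int d_\theta\,d\nu. \tag{5}$$

**Theorem 2:** There is a constant $c_1>0$ with the following property. Let $\nu$ be $\kappa$-rigid, put $\delta_0=c_1\kappa^2$, and suppose $\delta\le\delta_0$. Then (1) has a unique global minimizer $S^*$, and $|\theta(S^*)|\le3\delta/\kappa$. A feature equals $S^*$ if and only if it is balanced and has $F\le4\delta_0^2$.

**Proof:** The feature with $\theta=(\delta,0)$ is feasible and has $F\le4\delta^2$. Any feature with $F\le4\delta_0^2$ has $\|e_S\|\le\sqrt F+\delta<\kappa$. By (3),

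$$|\theta|\le(\sqrt F+\delta)/\kappa\le3c_1\kappa.$$

By compactness a global minimizer exists. It satisfies the stated bound, and it is balanced by Theorem 1.

Let $\theta$ be balanced and $\theta+h$ be feasible, both with $F\le4\delta_0^2$. Put $D=d_{\theta+h}-d_\theta$. Differentiating (3) at $S_0$ gives $\|g\cdot h\|\ge\kappa|h|$. By (4), $D=g\cdot h+O(c_1\kappa|h|)$. So $\|D\|\ge\kappa|h|/2$ when $c_1$ is small.

Next, $D=\nabla d_\theta\cdot h+O(|h|^2)$, and $D\ge0$ at every contact of $\theta$. Since $\int d_\theta\,d\nu\le2\delta_0$, Eq. (5) gives

$$\int d_\theta D\,d\nu=\sum_j\lambda_jD(q_j)+O(\delta_0|h|^2)\ge-C\delta_0|h|^2.$$

Therefore, for small $c_1$,

$$F(\theta+h)-F(\theta)=\|D\|^2+2\int d_\theta D\,d\nu\ge\kappa^2|h|^2/8.$$

So $\theta$ is the unique global minimizer. ■

Theorem 2 applies equally to point clouds and to continuous curves and surfaces.

### 4.3 All possible sets of contact

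**Theorem 3:** Let $q_1,\dots,q_n\in S_0$, with equal weights, be rigid, and let $K\subseteq\{1,\dots,n\}$. The following are equivalent.

(i) $K$ is interlaced with respect to the vectors $g(q_i)$.

(ii) There are arbitrarily small radial displacements of the $q_i$ for which $S_0$ is the unique global minimizer and has contact set exactly $K$.

**Proof:** Small radial displacements do not change the vectors $g(q_i)$. So (ii) implies (i) by Theorem 1. Given (i), take $d_i>0$ from Lemma 1. Put $p_i=q_i-\varepsilon t\,d_iu_i$ for $i\notin K$, and $p_j=q_j$ for $j\in K$. Then $S_0$ is balanced and has contact set $K$. For small $t>0$, Theorem 2 gives (ii). ■

Thus, for rigid samples, no necessary condition that involves only the projected points and the contact set can improve on interlacing. On a circle with more than two projected points, for example, two of them can be the only contacts exactly when they are not neighbors.

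## 5. The Number of Contacts Under Measurement Noise

Call a sequence *negligible* if it is $O((\log n)^{-A})$ for every $A$. An example is $n^{-a}$ with $a>0$. Call an event negligible if its probability is.

Let $q_1,\dots,q_n$ be independent and uniform on the unit circle, the unit sphere, or the part $|z|\le L$ of the unit cylinder, with $L>0$ fixed. The input points have equal weights and are

$$p_i=q_i+\sigma\zeta_i.$$

Here the $\zeta_i$ are standard Gaussian vectors, independent of each other and of the $q_i$, and $\sigma=\sigma_n>0$ is negligible. Let $N_n$ be the number of contacts of the global minimizer. Put $N_n=0$ if there is no unique minimizer.

**Theorem 4:** In this model, the following hold for both inscribing and circumscribing fits as $n\to\infty$.

(a) $\Pr(N_n>m)$ is negligible, and $c/\log n\le\Pr(N_n<m)\le C/\log n$.

(b) For circles, with $I_0$ the modified Bessel function,

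$$\Pr(N_n=2)\sim\frac1{2\log n}\int_0^\infty\frac{x\,dx}{I_0(x)^2}. \tag{6}$$

For spheres,

$$\Pr(N_n=2)\sim\frac{\pi^4}{270(\log n)^2},\qquad \Pr(N_n=3)\sim\frac{\Lambda}{\log n}, \tag{7}$$

$$\Lambda=\frac{\pi^2}{18}\,\mathbb E\left[\Delta_0^2\,\mathbf 1_{\rm acute}\int_0^\infty\frac{x^4\sinh(\eta x)}{\eta\sinh^3x}\,dx\right]. \tag{8}$$

The expectation is over a triangle with independent uniform vertices $\omega_1,\omega_2,\omega_3$ on the unit circle. Here $\Delta_0$ is twice its area and $\eta=|\omega_1+\omega_2+\omega_3|$.

(c) With probability $1-O(1/\log n)$, the fit is also the unique maximum inscribing, or minimum circumscribing, feature in a fixed neighborhood of $S_0$. For circumscribing circles and spheres, the restriction to a neighborhood is unnecessary.

Section 5.1 reduces the problem to a quadratic program, and Section 5.2 gives an integral formula for its contact probabilities. Sections 5.3 to 5.5 then prove the three parts.

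### 5.1 Reduction to a quadratic program

Rescale $\theta'$ so that $g=(1,x)$, where $x=\sqrt2u$ for circles, $x=\sqrt3u$ for spheres, and $x=(\sqrt2u,\sqrt6zu/L)$ for cylinders. Then $\mathbb E\,gg^{\mathsf T}=I$. The support of $x$ is compact and symmetric, and it spans $\mathbb R^{m-1}$. By analyticity, any $m$ independent copies of $g$ are almost surely linearly independent, as are any $m-1$ copies of $x$.

Put $\xi_i=\varepsilon\,u_i\cdot\zeta_i$. These are independent standard normal variables, independent of the $x_i$. Consider

$$\min_{\beta\in\mathbb R^m}|\beta|^2\quad\text{subject to}\quad g_i\cdot\beta\ge\xi_i\quad(1\le i\le n). \tag{9}$$

Let $\beta^\circ$ be the solution and $K^\circ$ its set of active constraints. Let $\beta_{-i}$ be the solution when constraint $i$ is removed.

Almost surely $\xi_i\ne g_i\cdot\beta_{-i}$ for all $i$, because $\xi_i$ is independent of the right side. If $\xi_i<g_i\cdot\beta_{-i}$, then $\beta^\circ=\beta_{-i}$ and $i\notin K^\circ$. Otherwise constraint $i$ has a positive multiplier in every multiplier representation of $\beta^\circ$. Hence

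$$K^\circ=\{i:\xi_i>g_i\cdot\beta_{-i}\},\qquad |K^\circ|\le m, \tag{10}$$

where the bound follows from Carathéodory's theorem.

**Lemma 3:** Outside a negligible event, (1) has a unique global minimizer, and its contact set is $K^\circ$.

**Proof:** Put $\ell=\log n$. By the Gaussian tail bound and Chebyshev's inequality, outside a negligible event,

$$\max_i|\zeta_i|\le\ell,\qquad\Big|\frac1n\sum_i g_ig_i^{\mathsf T}-I\Big|\le n^{-1/3},\qquad\Big|\frac1n\sum_i\xi_ig_i\Big|\le n^{-1/3}.$$

The uniform measure is $\kappa_0$-rigid for some $\kappa_0>0$. Divide the sampled surface into finitely many cells of positive measure and diameter at most $\gamma$. Outside a negligible event, each cell receives at least half its expected number of points. On that surface, $e_S$ has Lipschitz constant at most $C\min(|\theta|,1)$. So the empirical norm of $e_S$ is at least $2^{-1/2}(\kappa_0-C\gamma)\min(|\theta|,1)$. For a small fixed $\gamma$, the empirical measure is therefore $\kappa_0/2$-rigid.

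Theorem 2 now applies with $\delta=\sigma\ell$. It gives a unique minimizer $\theta^*=\sigma\beta^*$ with $|\beta^*|\le C\ell$. Let $K$ be its contact set, and put $\tau_0=\sigma\ell^2+\ell n^{-1/3}$. Dividing the residuals and the balance condition by $\sigma$, Eqs. (4) and (5) give

$$g_i\cdot\beta^*\ge\xi_i-C\tau_0\quad(\text{all }i),\qquad |g_j\cdot\beta^*-\xi_j|\le C\tau_0\quad(j\in K),$$

$$\beta^*=\sum_{j\in K}\lambda_jg_j+O(\tau_0),\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j\le C\ell.$$

Let $\beta$ solve (9) with any subset of the constraints that includes $K$. Then $|\beta|\le\ell$, since $(\ell,0)$ is feasible. The relations above give $(\beta-\beta^*)\cdot\beta^*\ge-C\tau_0\ell$. Since $\beta^*+(C\tau_0,0)$ is feasible, also $|\beta|^2\le|\beta^*|^2+C\tau_0\ell$. Together these give

$$|\beta-\beta^*|\le C\tau,\qquad \tau=\sqrt{\tau_0\ell},$$

and $\tau$ is negligible.

If $i\in K\setminus K^\circ$, apply this bound to $\beta=\beta^\circ=\beta_{-i}$. If $i\in K^\circ\setminus K$, apply it to $\beta=\beta_{-i}$ and use (10). In both cases,

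$$|\xi_i-g_i\cdot\beta_{-i}|\le C\tau\quad\text{and}\quad|\beta_{-i}|\le\ell. \tag{11}$$

For $|a|\le C\ell$, a standard normal variable satisfies $\Pr(|\xi-a|\le C\tau)\le C\tau\ell\Pr(\xi>a)$. Condition on $g_i$ and $\beta_{-i}$, sum over $i$, and use (10). The probability that (11) holds for some $i$ is at most $C\tau\ell\,\mathbb E|K^\circ|\le Cm\tau\ell$, which is negligible. ■

### 5.2 An integral formula

Let $\varphi$ be the standard normal density. Define $b>0$ by $n\varphi(b)=b$, so that $b^2\sim2\log n$. Uniformly for $|a|\le C\sqrt b$,

$$n\varphi(b+a/b)=(1+o(1))\,be^{-a},\qquad n\Pr(\xi>b+a/b)=(1+o(1))\,e^{-a}. \tag{12}$$

Both follow from the identity $n\varphi(b+a/b)=b\exp(-a-a^2/2b^2)$. Write

$$\beta^\circ=(b+t/b,\ y/b),\qquad t\in\mathbb R,\quad y\in\mathbb R^{m-1}.$$

The convex hull of the support of $x$ contains a ball about the origin. So there are $0<\rho\le1$ and finitely many sets $U_l$ of positive probability with the following property: for each $y$, some $U_l$ has $x\cdot y\le-\rho|y|$ throughout.

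**Lemma 4:** Outside a negligible event, every $U_l$ contains some $x_i$, and $|t|,|y|\le\sqrt b$.

**Proof:** Put $H=\rho\sqrt b/2$. By (12), except with probability $O(e^{-H})$, all $\xi_i$ are at most $b+H/b$. Then $(b+H/b,0)$ is feasible, so $t\le H$. Except with probability $O(\exp(-ce^H))$, each $U_l$ contains some $x_i$ with $\xi_i\ge b-H/b$. Feasibility then gives $t-\rho|y|\ge-H$. These two inequalities prove the lemma. ■

For independent copies $x_1,\dots,x_k$ of $x$, with $1\le k\le m$, let $T$ be their convex hull. Let $w$ be the point of its affine hull nearest to the origin, and let $V$ be the direction space of that hull. Put

$$\Delta=(k-1)!\operatorname{vol}_{k-1}(T),\qquad \psi(y)=\mathbb E\,e^{-x\cdot y}.$$

For $t\in\mathbb R$ and $v\in V$, put $y=(b^2+t)w+v$, and define

$$\Omega=\{(t,v):|t|,|y|\le\sqrt b,\ \ y\in(b^2+t)T\}.$$

**Lemma 5:** Let $\mathcal E$ be any measurable property of the unordered set $\{x_j:j\in K^\circ\}$. Up to a negligible error,

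$$\Pr(|K^\circ|=k,\ \mathcal E)=\frac{1+o(1)}{k!}\,\mathbb E\left[\mathbf 1_{\mathcal E}\,(1+|w|^2)\,\Delta\iint_\Omega J\,dv\,dt\right], \tag{13}$$

$$J=\exp\Big(-kt-\sum_{j=1}^kx_j\cdot y-(1+o(1))e^{-t}\psi(y)\Big).$$

The $o(1)$ terms are uniform. Moreover, there is $\alpha>0$ such that, on $\Omega$,

$$J\le Ce^{-\alpha(|t|+|y|)}. \tag{14}$$

**Proof:** The span of $g_1,\dots,g_k$ consists of the vectors $\beta=(s,sw+\tilde v)$ with $\tilde v\in V$. The equations $\xi_j=g_j\cdot\beta$ $(j\le k)$ define a linear change of variables from $(s,\tilde v)$ to $(\xi_1,\dots,\xi_k)$. Its Jacobian is $(1+|w|^2)\Delta$.

Up to a null event, $K^\circ=\{1,\dots,k\}$ exactly when this $\beta$ lies in the cone generated by $g_1,\dots,g_k$ and satisfies the other $n-k$ constraints strictly. The cone condition is $s>0$ and $sw+\tilde v\in sT$.

Substitute $s=b+t/b$ and $\tilde v=v/b$, which contributes a factor $b^{-k}$. Restrict to $|t|,|y|\le\sqrt b$ by Lemma 4. By (12), the density of the $k$ active values is

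$$(1+o(1))(b/n)^k\exp\Big(-kt-\sum_jx_j\cdot y\Big).$$

Each other constraint fails independently with probability $(1+o(1))e^{-t}\psi(y)/n$, which tends to zero uniformly. Multiplying by $\binom nk$ gives (13).

To prove (14), let $R(y)$ be the maximum of $-x\cdot y$ over the support of $x$. Then $R(y)\ge\rho|y|$. Balls of a fixed radius centered in the support have probability bounded below, so

$$\psi(y)\ge c\exp\big(R(y)-\rho|y|/2m\big).$$

On $\Omega$, $y$ is a nonnegative combination of the $x_j$ with positive total weight. So some $x_j\cdot y$ is nonnegative, and $-\sum_jx_j\cdot y\le(k-1)R(y)$. With $Z=e^{-t}\psi(y)$, it follows that

$$J\le Z^ke^{-Z/2}\,e^{(k-1)R(y)}\psi(y)^{-k}\le CZ^ke^{-Z/2}e^{-\rho|y|/2}.$$

Finally, $Z^ke^{-Z/2}\le Ce^{-\alpha|\log Z|}$ for $0<\alpha\le1$, and $|\log Z|\ge|t|-C|y|$. A small $\alpha$ gives (14). ■

### 5.3 Fewer than $m$ points of contact

**Lemma 6:** For $k=m-1$ and all $\gamma>0$, $\Pr(|w|\le\gamma)\le C\gamma$.

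**Proof:** The point $w$ is an affine combination of the $x_j$, and some coefficient has absolute value at least $1/k$. So some $x_j$ is within $k|w|$ of the linear span of the others. By symmetry, it suffices to prove $\Pr(|x_1\cdot\omega|\le\gamma)\le C\gamma$, where $\omega$ is a unit normal to $x_2,\dots,x_k$. For circles and spheres this is immediate.

For cylinders, work with $x=(u,zu)$, which changes only constants. Write $\omega=(A,B)$ with $A,B\in\mathbb R^2$. Then $x_1\cdot\omega=u_1\cdot(A+z_1B)$. Averaging over $u_1$ bounds the probability by $\gamma\,\mathbb E|A+z_1B|^{-1}$.

If $|B|\le|A|/2L$, then $|A+z_1B|\ge c$. Otherwise $|B|\ge c$, and for some $z_0$,

$$|A+z_1B|^2=|B|^2(z_1-z_0)^2+\det(A,B)^2/|B|^2.$$

In either case, the average of $|A+z_1B|^{-1}$ over $z_1$ is at most $C(1+\big|\log|\det(A,B)|\big|)$.

Now $\omega$ is the normalized cofactor vector of $x_2,x_3,x_4$, and that vector is bounded. So $|\det(A,B)|\ge c|f|$, where $f$ is the same determinant formed from the unnormalized vector. The function $f$ is real analytic in the three angles and heights. It is not identically zero. Indeed, take distinct heights and

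$$u_j=\pm(-z_j,1)/\sqrt{1+z_j^2}. \tag{15}$$

The vectors $x_j$ are then proportional to $(-z_j,1,-z_j^2,z_j)$. Any three are independent, and their normal is proportional to $(1,0,0,1)$, for which $\det(A,B)\ne0$. The logarithm of the absolute value of a nonzero real analytic function is locally integrable. Hence $\mathbb E|A+z_1B|^{-1}<\infty$. ■

**Proof of Theorem 4(a):** By Lemma 3 and (10), $\Pr(N_n>m)$ is negligible, and it suffices to study $|K^\circ|$. The event $K^\circ=\emptyset$ has probability $2^{-n}$.

For $1\le k<m$, the inequalities $|y|\ge|v|$ and $|y|\ge b^2|w|/2$ hold on $\Omega$. So (13) and (14) bound $\Pr(|K^\circ|=k)$ by $C\,\mathbb E e^{-cb^2|w|}$ plus a negligible term. Adding points can only decrease $|w|$. Lemma 6 therefore bounds this expectation by $Cb^{-2}$.

For circles and spheres, the lower bound follows from part (b), proved below. For cylinders, take four distinct heights in $(-L,L)$ and directions as in (15). The four vectors $x_j$ have a single linear dependence, with all coefficients nonzero. Choose the signs in (15) to make these coefficients positive. Then $T$ is a nondegenerate tetrahedron with the origin in its relative interior.

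As a function of $u_1$, the determinant $\det(x_1,\dots,x_4)$ is a nonzero multiple of $u_1\cdot(1,z_1)$. Its angular derivative at this configuration is thus nonzero. Since $|w|\Delta=|\det(x_1,\dots,x_4)|$, the configurations in a small fixed neighborhood with $|w|\le b^{-2}$ have probability at least $cb^{-2}$. For each of them, $\Omega$ contains the region $|t|,|v|\le1$, and $J\ge c$ there. Eq. (13) gives $\Pr(|K^\circ|=4)\ge cb^{-2}$. ■

### 5.4 Leading constants for circles and spheres

**Proof of Theorem 4(b):** Put $Y=\sqrt{m-1}\,y$, and now let $T,w,V,\Delta$ refer to the unit vectors $u_j$. With $v$ rescaled in the same way as $y$, the measure $\Delta\,dv$ is unchanged. Also,

$$x_j\cdot y=u_j\cdot Y,\qquad Y=(m-1)(b^2+t)w+v.$$

The function $\psi$ becomes $I_0(|Y|)$ for circles and $\sinh|Y|/|Y|$ for spheres.

Write $u_j=w+\sqrt{1-|w|^2}\,\omega_j$ with unit vectors $\omega_j\in V$. Let $\Delta_0$ be the value of $\Delta$ for the $\omega_j$. The space $V$ is uniformly distributed, and $w$ lies in $V^\perp$, which has dimension $m-k$. The required densities are as follows.

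- For $k=2$, $\omega_2=-\omega_1$ and $\Delta_0=2$. Given $V$, the density of $w$ is $1/(\pi\sqrt{1-|w|^2})$ for circles. For spheres it is $1/\pi$, because $|w|^2=(1+u_1\cdot u_2)/2$ is uniform on $[0,1]$.
- For $k=3$ on the sphere, the density is $\frac\pi4(1-|w|^2)\Delta_0$ with respect to $dw$, uniform $V$, and independent uniform $\omega_j$. This is the spherical Blaschke–Petkantschin formula [13]. To check it, write area on the sphere as height times angle. The Jacobian from the plane's offset and normal to the three heights is $(1-|w|^2)\Delta_0$.

Let $f_0$ denote the density at $w=0$. In (13), only $|w|=O(b^{-3/2})$ contributes. For each $t$, replace $w$ by the component of $Y$ in $V^\perp$. This introduces the factor $((m-1)(b^2+t))^{k-m}$.

For almost every choice of the new variables, the indicator of $\Omega$ tends to that of $\{0\in\operatorname{conv}(\omega_j)\}$. Eq. (14) justifies dominated convergence. Since $\int\exp(-kt-e^{-t}\psi)\,dt=(k-1)!\,\psi^{-k}$, the result is

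$$\Pr(|K^\circ|=k)\sim\frac{(2(m-1)\log n)^{k-m}}{k}\,\mathbb E\left[f_0\,\Delta_0\,\mathbf 1_{0\in\operatorname{conv}(\omega_j)}\int_{\mathbb R^{m-1}}\frac{e^{-\sum_j\omega_j\cdot Y}}{\psi^k}\,dY\right].$$

For $k=2$, the indicator is 1, $f_0\Delta_0=2/\pi$, and $\sum_j\omega_j=0$. Polar coordinates give (6). They also give the first part of (7), because

$$\int_0^\infty\frac{x^4\,dx}{\sinh^2x}=4\sum_{j\ge1}\frac{4!\,j}{(2j)^5}=\frac{\pi^4}{30}.$$

For $k=3$, the triangle contains the origin exactly when it is acute, up to a null event. The average of $e^{-\sum_j\omega_j\cdot Y}$ over $|Y|=x$ is $\sinh(\eta x)/(\eta x)$. This gives (8). Lemma 3 transfers all three results to $N_n$. ■

### 5.5 Agreement with maximum inscribing and minimum circumscribing fits

**Proof of Theorem 4(c):** Return to the notation of Section 5.2, and take $k=m$. Then $w=0$ and $y=v$. Let $\mathcal E$ be the event that $T$ does not contain the ball of radius $b^{-2}$ about the origin.

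On $\Omega$, the simplex $T$ contains a point of norm at most $2|y|/b^2$. On $\mathcal E$, some facet is therefore within $(1+2|y|)/b^2$ of the origin. Lemmas 5 and 6 give, up to a negligible term,

$$\Pr(|K^\circ|=m,\ \mathcal E)\le C\iint e^{-\alpha(|t|+|y|)}\,\frac{1+2|y|}{b^2}\,dy\,dt\le Cb^{-2}.$$

So with probability $1-O(1/\log n)$, the fit has $m$ contacts whose simplex contains that ball, and the conclusions of Lemmas 3 and 4 hold. Recall that $|\theta^*|\le C\delta$, where $\delta=\sigma\log n$.

Let $\theta$ be feasible and lie in a small fixed neighborhood of zero. Suppose its radius is at least as good as that of $\theta^*$, which means $\theta_0\le\theta_0^*$. Some sample point has $x_i\cdot\theta'\le-\rho|\theta'|$. Feasibility at that point and (4) give

$$-\theta_0+\rho|\theta'|\le C\delta+C|\theta|^2.$$

Since $\theta_0\le C\delta$ and the neighborhood is small, $|\theta|\le C\delta$.

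Put $h=\theta-\theta^*$, so that $h_0\le0$. At each contact, (4) gives $0\le g_j\cdot h+C\delta|h|$. Some contact has $x_j\cdot h'\le-b^{-2}|h'|$. Hence

$$|h_0|+b^{-2}|h'|\le C\delta|h|.$$

As $\delta$ is negligible, $h=0$ for large $n$.

For circumscribing circles and spheres, the enclosing radius is a convex function of the center. Its strict local minimizer is thus its unique global minimizer. ■

## 6. Summary and Concluding Remarks

The two-contact theorem of [1] is a consequence of the balance condition. For inputs near a rigid nominal sample, finite or continuous, balance and a small residual characterize the unique global optimum. For rigid finite samples, interlacing describes exactly the contact sets that can occur.

In the Gaussian model of Section 5, the guaranteed two contacts rise to three, four, and five with probability tending to one. The fit then typically agrees with the nearby maximum inscribing or minimum circumscribing feature. This proves, for that model, the agreement observed numerically in [1, 2]. The exceptions disappear only at the rate $1/\log n$, so software should handle them even for very large point clouds.

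Several limits remain. The threshold $c_1\kappa^2$ in Theorem 2 is not claimed to be the best possible. Theorem 4 is asymptotic and assumes a perfect form with independent noise. It does not cover systematic errors such as ovality, for which two contacts can persist. For cylinders, the order of the probability of fewer than five contacts is determined, but its leading constant is not.

## References

[1] Shakarji, C.M. and Srinivasan, V., Optimality conditions for constrained least-squares fitting of circles, cylinders, and spheres to establish datums, ASME DETC2017-67143, 2017. Journal version: ASME Journal of Computing and Information Science in Engineering, 18(3), 2018.

[2] Shakarji, C.M. and Srinivasan, V., Computational investigations for a new, constrained least-squares datum definition for circles, cylinders, and spheres, Proceedings of ASME IMECE, 2016.

[3] Shakarji, C.M. and Srinivasan, V., On algorithms and heuristics for constrained least-squares fitting of circles and spheres to support standards, ASME Journal of Computing and Information Science in Engineering, 19(3), 2019.

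[4] Shakarji, C.M. and Srinivasan, V., Convexity and optimality conditions for constrained least-squares fitting of planes and parallel planes to establish datums, ASME Journal of Computing and Information Science in Engineering, 19, 2019.

[5] John, F., Extremum problems with inequalities as subsidiary conditions, in Studies and Essays Presented to R. Courant, Interscience, pp. 187–204, 1948.

[6] Chetwynd, D.G., Roundness measurement using limaçons, Precision Engineering, 1, pp. 137–141, 1979.

[7] Aigner, D.J. and Chu, S.F., On estimating the industry production function, American Economic Review, 58, pp. 826–839, 1968.

[8] Knight, K., Asymptotic theory for M-estimators of boundaries, in The Art of Semiparametrics, Physica-Verlag, 2006.

[9] Henze, N. and Klatt, M., Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples, arXiv:2611.09726, 2026.

[10] Henze, N., Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls, arXiv:2611.23402, 2026.

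[11] Gärtner, B. and Welzl, E., A simple sampling lemma: analysis and applications in geometric optimization, Discrete & Computational Geometry, 25, pp. 569–590, 2001.

[12] Schneider, R. and Weil, W., Stochastic and Integral Geometry, Springer, 2008.

[13] Miles, R.E., Isotropic random simplices, Advances in Applied Probability, 3, pp. 353–382, 1971.
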